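# Imitation Learning from Sampled Populations in Mean-field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under common noise, an equilibrium policy of a Mean Field Game (MFG) reacts to a random population distribution, which an observer sees only through a sample of agents. We study imitation from $N$ episodes with $M$ observed agents each. For Lipschitz experts and $N$ at least a fixed power of $M$, we show that the minimax exploitability is

$$\Theta\Big(\sum_{n<H}\min\Big\{1,\ \frac{(1+L_E+L_P)^n}{\min\{M,\sqrt{M\log N}\}}\Big\}\Big),$$

where $L_E$ and $L_P$ are the Lipschitz constants of the expert and of the kernel. The hidden constants do not depend on the horizon $H$. Thus exponentially many agents must be observed *per episode*, even with infinitely many episodes, known dynamics and monotone rewards. No imitation method can improve the exponential rate in the Behavioral Cloning bound of Lambrecht and Laurière. Finally, with unlimited episodes, $O(H^3/\epsilon)$ agents suffice for exploitability $\epsilon$ under three conditions: known dynamics, coverage and Lipschitz deviations. Removing any one of them restores an exponential lower bound.

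## 1 Introduction

Mean Field Games (Lasry and Lions, 2007; Huang et al., 2006) describe a continuum of agents who interact through their distribution. Common noise makes this distribution random, so equilibrium policies take it as an input. Lambrecht and Laurière (2026a) initiated the study of **Imitation Learning (IL)** in this setting. They bound the exploitability of an imitator in two ways: by its Behavioral Cloning (BC) error times a factor of order $(1+L_E+L_P)^H$, and by its Adversarial (ADV) error times a factor of order $H^2$. This suggests that the adversarial objective avoids the exponential factor.

How small these errors can be made depends on the data. The algorithms of that paper do not see the mean field. They see $M$ agents per realization of the noise and use their empirical distribution. Without common noise, agents from different episodes can be pooled. With common noise, each episode has its own mean field. We determine what this costs.

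**Related Work:** Ramponi et al. (2023) proved BC and ADV upper bounds without common noise and left the tightness of the exponential bound open. Liao et al. (2026) obtain $N^{-1/2}$ rates for reward inference, also without common noise. Lambrecht and Laurière (2026b) study identifiability under common noise from exact mean fields.

Simchowitz et al. (2025) prove exponential error compounding in continuous control. Their bounds need unknown dynamics and vanish with unlimited data. Our second environment borrows their idea of pairing each expert with its own dynamics. Deviations to unvisited states, used in our first environment, are a known obstacle in Markov games (Tang et al., 2024; Freihaut et al., 2025; Bergerault et al., 2026). In an MFG they are not an obstacle by themselves (Remark 3.6).

The scale $\min\{M,\sqrt{M\log N}\}$ was found by Tian et al. (2017) and Vinayak et al. (2019) for estimating a mixture of binomials. Lee and Kennedy (2026) treat smooth mixing densities. Our moment matching and Chebyshev estimates adapt the methods of the first two papers. The correction of least squares for measurement error follows the idea of Cheng and Schneeweiss (1998).

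**Challenges:** An exponential lower bound needs a small difference between two experts to grow to order one. The observer watches this growth, yet must learn nothing from it, even with infinitely many episodes. For the matching upper bound, the expert must be learned at resolution $1/M$, although the empirical mean field has error $1/\sqrt M$.

**Contributions:**

1. **Lower Bound:** We construct a game with seven states and known dynamics in which every observer needs exponentially many agents per episode.
2. **Matching Algorithm:** A model-free, debiased form of BC attains this bound up to a constant, for every degree of smoothness of the expert.
3. **Conditions for Polynomial Guarantees:** We give three conditions that together remove the exponential dependence, and show that no two of them suffice.

Sec. 2 sets up the problem and Sec. 3 states the results. Sec. 4 describes the algorithm and the environments. Sec. 5 concludes.

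## 2 Problem Setting

### 2.1 Mean Field Dynamics and Nash Equilibria

**Main components.** We use the model $(\mathcal X,\mathcal A,\mathcal E^0,\nu^0,P,r,H,\rho_0)$ of Lambrecht and Laurière (2026a). The state and action spaces are finite, $d=|\mathcal X|$, and $H\ge4$. The common noises $\varepsilon^0_1,\dots,\varepsilon^0_{H-1}$ are i.i.d. with law $\nu^0$ on a Polish space $\mathcal E^0$. A **policy** is a sequence of measurable maps $\pi_n:\mathcal X\times\Delta_{\mathcal X}\to\Delta_{\mathcal A}$, and $\Pi$ is the set of all policies. For a fixed $L_E>0$, the subset $\Pi_{\rm lip}$ is defined by
$$\|\pi_n(x,\rho)-\pi_n(x,\rho')\|_1\le L_E\|\rho-\rho'\|_1 .$$

**Distribution evolution.** A population using $\pi$ starts from $\rho_0$ and evolves by
$$\mu^\pi_n(x,a)=\rho^\pi_n(x)\pi_n(a|x,\rho_n^\pi),\qquad \rho^\pi_{n+1}=\sum_{x,a}\mu_n^\pi(x,a)P(\cdot|x,a,\rho_n^\pi,\varepsilon^0_{n+1}).$$
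Given the noise, a single agent using $\pi'$ in this population has state law $\rho_n^{\pi,\pi'}$ and state-action law $\mu_n^{\pi,\pi'}$. These obey the same recursion, with $\pi'$ and $P$ evaluated at $\rho_n^\pi$.

**Nash equilibrium.** The value of this agent is
$$V(\pi',\pi)=\mathbb E\sum_{n=0}^{H-1}\sum_{x,a}\mu_n^{\pi,\pi'}(x,a)\,r(x,a,\rho_n^\pi).$$
We consider two notions of **exploitability**:
$$\mathcal E(\pi)=\sup_{\pi'\in\Pi}V(\pi',\pi)-V(\pi,\pi),\qquad \mathcal E_{\rm lip}(\pi)=\Big[\sup_{\pi'\in\Pi_{\rm lip}}V(\pi',\pi)-V(\pi,\pi)\Big]_+ .$$
The second corresponds to the convention of Lambrecht and Laurière (2026a), and $\mathcal E_{\rm lip}\le\mathcal E$. A policy is a **Nash equilibrium** if $\mathcal E(\pi)=0$.

### 2.2 Imitation from Sampled Agents

An **episode** is generated by drawing the common noise and then $M\ge1$ conditionally independent state-action trajectories from the population of an expert $\pi^E$. Only these trajectories are recorded. An **observer** receives $N\ge2$ independent episodes and returns a policy $\pi^A$, possibly at random. When $N=\infty$, it receives the exact law of an episode. The reward is unknown. The **dynamics are known** if the observer is also given $(P,\nu^0,\rho_0)$. We ask:

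**(Q1)** *What exploitability can an observer guarantee for given $M$ and $N$?*

**(Q2)** *When are polynomially many agents per episode enough?*

**Assumption 2.1.** We have $|r|\le r_{\max}$. For all $(x,a,e^0)$, the maps $r$ and $P$ are Lipschitz in $\rho$ for $\|\cdot\|_1$, with constants $L_r$ and $L_P$. Here $r_{\max},L_r>0$ and $L_P\ge0$.

**Assumption 2.2.** The expert $\pi^E\in\Pi_{\rm lip}$ is a Nash equilibrium. Each function $\pi^E_n(a|x,\cdot)$ has an extension to $Q=[-2,2]^d$ whose partial derivatives of orders $0,\dots,s-1$ are bounded by $B$ and $B$-Lipschitz. Here $s\ge1$ is an integer and $B\ge(1+L_E)^se^{2L_E}$.

For $s=1$, the extension exists for every policy in $\Pi_{\rm lip}$. An **instance** is a game and an expert satisfying both assumptions. The letters $c,C$ denote positive constants that depend only on $d,|\mathcal A|,r_{\max},L_r,L_P,L_E,s,B$. They never depend on $H$, $M$ or $N$.

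With the superscripts $E$ and $A$ standing for $\pi^E$ and $\pi^A$, the two imitation proxies are
$$\delta_n^{BC}=\mathbb E\sum_x\rho_n^E(x)\|\pi_n^A(x,\rho_n^E)-\pi_n^E(x,\rho_n^E)\|_1,\qquad \delta_n^{ADV}=\mathbb E\|\mu_n^A-\mu_n^E\|_1 ,$$
where both populations receive the same noise. We write $\mathbf E$ for the expectation over the data and the observer's randomness, and set
$$\Lambda=1+L_E+L_P,\qquad K=\min\{M,\sqrt{M\log N}\},\qquad \Psi_\lambda(t)=\sum_{n=0}^{H-1}\min\{1,\lambda^nt\}.$$

**Definition 2.3.** The expert is **$\kappa$-covering** if $\mu_n^{E,\pi'}\le\kappa\,\mu_n^E$ almost surely, for every $n$ and every $\pi'\in\Pi$.

## 3 Imitation Learning Results

We begin with (Q1). All proofs are in Appendix A.

**Theorem 3.1.** *For all $H$, $M$ and $N\le\infty$, there are four instances with seven states, two actions and the same dynamics, such that every observer satisfies*
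$$\mathbf E\,\mathcal E_{\rm lip}(\pi^A)\ge c\,\Psi_\Lambda(K^{-s})$$
*on at least one of them. Their rewards do not depend on the action and are monotone:*
$$\sum_x\big(r(x,\rho)-r(x,\rho')\big)\big(\rho(x)-\rho'(x)\big)\le0 .$$

**Theorem 3.2.** *Let $N\ge M^{4d+8s}$. On every instance, Algorithm 1, which uses neither the dynamics nor the reward, returns $\pi^A\in\Pi_{\rm lip}$ with*
$$\mathbf E\,\mathcal E(\pi^A)\le C\,\Psi_\Lambda(K^{-s}),\qquad \mathbf E\,|V(\pi^A,\pi^E)-V(\pi^E,\pi^E)|\le CH^2K^{-s}.$$

**Corollary 3.3.** *Let $d\ge7$, $|\mathcal A|\ge2$ and $N\ge M^{4d+8s}$. Whether or not the dynamics are known, the minimax values over observers and instances are as follows, up to constants.*

| Criterion | Minimax value |
|---|---|
| $\max_n\mathbf E\,\delta_n^{BC}$ | $K^{-s}$ |
| $\max_n\mathbf E\,\delta_n^{ADV}$ | $\min\{1,\Lambda^HK^{-s}\}$ |
| $\mathbf E\,\mathcal E(\pi^A)$ or $\mathbf E\,\mathcal E_{\rm lip}(\pi^A)$ | $\Psi_\Lambda(K^{-s})$ |

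Next we answer (Q2).

**Theorem 3.4.** *Let the expert be $\kappa$-covering. Every policy $\pi^A$ that generates the same episode law as $\pi^E$ satisfies*
$$\mathcal E_{\rm lip}(\pi^A)\le C\kappa H^3/M .$$
*If $N=\infty$ and the dynamics are known, the observer can return such a policy.*

This guarantee uses coverage, known dynamics and the restriction to Lipschitz deviations. By Theorem 3.1, coverage cannot be dropped. The other two conditions are also needed.

**Theorem 3.5.** *Let $L_P>0$. For all $H$, $M$ and $N\le\infty$, the following hold.*

*(a) There are four instances with $16$-covering experts such that every observer who is not given the kernel has $\mathbf E\,\mathcal E_{\rm lip}(\pi^A)\ge c\,\Psi_{1+L_P}(K^{-s})$ on one of them.*

*(b) There are four instances with $16$-covering experts and the same dynamics such that every observer has $\mathbf E\,\mathcal E(\pi^A)\ge c\,\Psi_{1+L_P}(K^{-s})$ on one of them.*

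*These instances have two actions and at most $21$ states.*

**Remark 3.6.** The bound of Theorem 3.1 needs a mean field that is both random and sampled. If mean fields are recorded exactly and $N=\infty$, the observer can make every $\delta_n^{BC}$ zero, and $\pi^A$ is then an exact equilibrium.

Suppose instead that there is no common noise and the dynamics are known. Let $\hat\mu_n$ be the empirical law of all $MN$ agents, and let $\pi^A$ minimize $\sum_n\|\mu_n^\pi-\hat\mu_n\|_1$ over population-unaware policies. One such policy generates the expert's flow, so $\mathbf E\sum_n\delta_n^{ADV}\le2H\sqrt{d|\mathcal A|/(MN)}$. Lemma A.1 then gives $\mathbf E\,\mathcal E(\pi^A)\le CH^2/\sqrt{MN}$, without coverage.

**Remark 3.7.** The proofs of the lower bounds do not use the Markov form of $\pi^A$. They also cover policies that depend on the agent's history, on past common noise and on a public random seed. Theorem 3.1 remains true if each episode also reveals the exact mean field at every time except $n=1$.

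**Results Interpretation and Analysis:**

*Episodes cannot replace agents.* Fix a target exploitability $\epsilon$ below a small constant, and let $K_*=(\Lambda^H/\epsilon)^{1/s}$. The conditions
$$M\ge cK_*\qquad\text{and}\qquad \log N\ge cK_*^2/M$$
are necessary. With $C$ in place of $c$, and $N\ge M^{4d+8s}$, they are sufficient. For example, $M\approx K_*^{3/2}$ requires a number of episodes that is doubly exponential in $H$. If $M\le\Lambda^{H/(2s)}$, the worst-case exploitability is of order $H$, the largest possible order, for every $N$.

*The ADV proxy does not remove the exponential factor.* It does control exploitability with a polynomial constant. However, its best attainable value is $\Lambda^H$ times that of the BC proxy, until it saturates. A form of BC is therefore minimax optimal, and the base $1+L_E+L_P$ in Theorem 3.1 of Lambrecht and Laurière (2026a) is exact for every $L_E>0$ and $L_P\ge0$.

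*Performance matching is much easier.* By Theorem 3.2, $O((H^2/\epsilon)^{1/s})$ agents and enough episodes suffice to play within $\epsilon$ of the expert in the expert population.

## 4 Algorithm and Environments

### 4.1 Learning Algorithm

We estimate polynomials of the mean field without bias. Fix a time $n$ and an episode. Keep the first agent's pair $(x^1,a^1)$ as a label. From the other agents, form $d$ disjoint groups of size $m=\lfloor(M-1)/d\rfloor$, indexed by the states. Let $\xi_y$ be the number of agents of group $y$ that are in state $y$. Given the noise, the counts $\xi_y\sim{\rm Bin}(m,\rho_n^E(y))$ and the label are independent.

On polynomials of degree at most $m$ in each variable, define a linear map $U$ by
$$U\Big(\prod_y\rho(y)^{j_y}\Big)=\prod_y\binom{\xi_y}{j_y}\Big/\binom m{j_y}.$$
The conditional mean of $U(p)$ is $p(\rho_n^E)$.

Set $D=\lfloor\min\{m/2,\sqrt{m\log N/(24d)}\}\rfloor$, with $D=\lfloor m/2\rfloor$ if $N=\infty$. Let $C_J$ be the constant of Fact A.2(a). For $D\ge1$, let $\mathcal F$ be the set of pairs $(f,p)$ such that:

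- $f:\Delta_{\mathcal X}\to\Delta_{\mathcal A}$ is $L_E$-Lipschitz;
- $p=(p_a)_{a\in\mathcal A}$ consists of polynomials of degree at most $D$ in each variable, with $|p_a|\le B+C_J$ on $Q$;
- $|f_a-p_a|\le C_JD^{-s}$ on $\Delta_{\mathcal X}$.

This set is compact by the Arzelà–Ascoli theorem.

> **Algorithm 1: Debiased Behavioral Cloning**
>
> 1. If $D=0$, return the uniform policy.
> 2. For each $(n,x)$, choose $(\hat f,\hat p)\in\mathcal F$ minimizing
> $$\hat R(p)=\frac1N\sum_{\text{episodes}}\mathbf 1_{\{x^1=x\}}\sum_a\Big[U(p_a^2)-2\,\mathbf 1_{\{a^1=a\}}U(p_a)\Big].$$
> If $N=\infty$, use the expectation instead of the average.
> 3. Return the policy with $\pi_n^A(x,\cdot)=\hat f$.

### 4.2 A Sign Hidden in the Mean Field

All three environments use the same device. Let
$$k=\min\{M+1,\lceil\log(4N)\rceil\},\qquad h=\frac1{4\sqrt{kM}},\qquad \eta=\min\{1,L_E\}\,(h/4)^s .$$
Draw $J\sim{\rm Bin}(k,1/2)$ and set
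$$u=\tfrac14+hJ\in[\tfrac14,\tfrac34],\qquad b=(-1)^J .$$
Let $\chi$ be the cosine wave of period $2h$ and amplitude one with $\chi(1/4)=1$. Then $\chi(u)=b$. An agent who sees $u$ exactly can read the fair sign $b$, whereas $M$ Bernoulli$(u)$ samples reveal almost nothing about it (Lemma A.4).

Since $kM\le5K^2$ and $|\chi^{(j)}|\le(4/h)^j$, we have
$$cK^{-s}\le\eta\le\tfrac1{16},\qquad \eta|\chi^{(j)}|\le\min\{1,L_E\}\quad(0\le j\le s).\tag{1}$$

A contagion then amplifies small masses. For $\lambda>1$ and $z\in[0,1]$, let
$$F_\lambda(z)=1-(1-z)e^{-(\lambda-1)z},\qquad Z_\lambda(z)=\sum_{j=0}^{H-4}F_\lambda^j(z),$$
where $F_\lambda^j$ is the $j$-th iterate. Both functions are increasing and vanish at $0$.

In every environment, $\mathcal A=\{0,1\}$ and all agents start in a state $\mathsf o$. Unspecified rewards are zero. The rewards below are bounded by $2$ and $1$-Lipschitz. Multiplying them by $\min\{r_{\max}/2,L_r\}$ meets Assumption 2.1 and only changes $c$.

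### 4.3 First Environment: Known Dynamics

**Model:** The states are $\mathsf o,\mathsf y_0,\mathsf y_1,\mathsf S,\mathsf I,\mathsf G_+,\mathsf G_-$. Each common noise is a copy of $J$, and only the first one matters. The states $\mathsf I$ and $\mathsf G_\pm$ are absorbing. The other transitions are:

| State | Action $0$ | Action $1$ |
|---|---|---|
| $\mathsf o$ | $\mathsf y_1$ with probability $u$, otherwise $\mathsf y_0$ | $\mathsf G_b$ |
| $\mathsf y_0,\mathsf y_1$ | $\mathsf S$ | $\mathsf I$ |
| $\mathsf S$ | $\mathsf I$ with probability $1-e^{-L_P\rho(\mathsf I)}$, otherwise $\mathsf S$ | $\mathsf I$ |

**Expert Policy:** For $\sigma=\pm1$, the policy $\pi^\sigma$ plays action $1$ with probability
$$\tfrac\eta2\big(1+\sigma\chi(\rho(\mathsf y_1))\big)\ \text{ at }\mathsf y_0,\mathsf y_1,\qquad 1-e^{-L_E\rho(\mathsf I)}\ \text{ at }\mathsf S,\qquad 0\ \text{ elsewhere}.$$
Its flow satisfies
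$$\rho_1(\mathsf y_1)=u,\qquad \rho_n(\mathsf I)=1-\rho_n(\mathsf S)=\mathbf 1_{\{\sigma b=1\}}F_\Lambda^{n-2}(\eta)\quad(n\ge2).\tag{2}$$
Both experts start the same contagion with probability $1/2$, but on complementary events.

**Rewards:** Let $\bar Z=\sum_{j=0}^{H-3}F^j_\Lambda(\eta)\le H-2$. For $\sigma,\beta=\pm1$, define
$$r^\sigma(\mathsf G_\beta,\rho)=\frac{\bar Z}{2(H-1)}-\sigma\beta\rho(\mathsf I),\qquad r^\sigma(\mathsf I,\rho)=\sigma\big(\rho(\mathsf G_+)-\rho(\mathsf G_-)\big),$$
and $r^0(\mathsf G_\pm,\rho)=-1$. The four instances are $(r^\sigma,\pi^\sigma)$ and $(r^0,\pi^\sigma)$, for $\sigma=\pm1$.

### 4.4 Second Environment: Coverage with Unknown Dynamics

**Model:** Each common noise is a tuple $(J,J',i,g)$ of independent variables. Here $J'$ is a copy of $J$ that defines $(u',b')$, $i$ is a fair sign, and $g$ is a fair bit. The variables $J',i,g$ will matter only in Sec. 4.5.

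From $\mathsf o$, either action leads to a state $(y,y')\sim{\rm Ber}(u)\otimes{\rm Ber}(u')$. From $(y,y')$, action $a$ leads to $(y,y',a)$. Let $u(\rho)$ and $u'(\rho)$ be the total masses of the states with $y=1$ and with $y'=1$. Let $v(\rho)$ be $\sum_{y,y'}\rho(y,y',1)-\frac12$, clipped to $[-\eta,\eta]$. Set
$$t_\beta(\rho)=\tfrac12\big(\eta-\beta\,v(\rho)\chi(u(\rho))\big)\in[0,\eta],\qquad\text{so that}\quad t_++t_-=\eta .\tag{3}$$

Let $\alpha=\min\{1,L_P\}/2$. Under the kernel $P^\sigma$, an agent at $(y,y',a)$ moves to $\mathsf I$ with probability $\alpha t_\sigma(\rho)$ and to $\mathsf S$ otherwise. From $\mathsf S$, it moves to the absorbing state $\mathsf I$ with probability $1-e^{-L_P\rho(\mathsf I)}$ and otherwise stays. These two moves ignore the action.

**Expert Policy:** The policy $\pi^\sigma$ plays action $1$ with probability $\frac12+\sigma\eta\chi(u(\rho))$ at the states $(y,y')$, and plays uniformly elsewhere. Under $\pi^\sigma$,
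$$v(\rho_2)=\sigma\eta b,\qquad t_\sigma(\rho_2)=0,\qquad t_{-\sigma}(\rho_2)=\eta.\tag{4}$$

**Rewards:** For $\theta=\pm1$, let $r^\theta(x,a,\rho)=\theta(2a-1)\rho(\mathsf I)$. The four instances are $(P^\sigma,r^\theta,\pi^\sigma)$.

### 4.5 Third Environment: Coverage with Known Dynamics

**Model:** The first two steps and the experts are those of Sec. 4.4. At $(y,y',a)$, the action $a'$ is a wager $w=2a'-1$. The agent moves to $(w,i,\mathsf I)$ with probability
$$z=\alpha\Big[t_i(\rho)\,\frac{1+\chi(u'(\rho))}2+\big(\eta-t_i(\rho)\big)g\Big],\tag{5}$$
and to $(w,i,\mathsf S)$ otherwise. Here $(i,g)$ comes from $\varepsilon_3^0$, so it is drawn after the wager. From then on, $w$ and $i$ stay fixed and the last coordinate evolves as in Sec. 4.4. We write $\rho(\mathsf I)$ for the total mass of the states $(\cdot,\cdot,\mathsf I)$. This kernel does not depend on $\sigma$.

**Rewards:** For $\sigma,\theta=\pm1$, let
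$$r^{\sigma,\theta}\big((w,i,\cdot),\rho\big)=\theta w\,\mathbf 1_{\{i=\sigma\}}\Big(\rho(\mathsf I)-\frac{Z_{1+L_P}(\alpha\eta)}{2(H-3)}\Big).$$
The four instances are $(r^{\sigma,\theta},\pi^\sigma)$.

Under the correct expert, wagers count only when the contagion is decided by the fresh bit $g$. Under the other expert, they count when it is decided by $b'$, which an agent can read in advance. This is an example of the known fact that processes with close laws can carry different information (Backhoff-Veraguas et al., 2020).

## 5 Conclusion

Under common noise, the number of agents observed together limits equilibrium recovery, whatever the number of episodes. We determined this limit up to constants and showed that debiased BC attains it.

Our matching upper bound assumes $N\ge M^{4d+8s}$, and we make no claim about its computational cost. The hard rewards of Theorem 3.1 are monotone but not strictly so. Strongly monotone games, and observers who may intervene in the expert population, remain to be studied.

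## Impact Statement

This work is theoretical. It shows that a policy can reproduce every statistic of a panel of agents and still be far from equilibrium when a whole population adopts it. This is relevant when population models are validated on survey data.

## A Useful Inequalities and Proofs

### A.1 Useful Inequalities

Parts (a) and (b) of the first lemma restate estimates of Lambrecht and Laurière (2026a, Appendix A) time by time. Part (c) extends their ADV bound to all deviations.

**Lemma A.1.** *On every instance, the following hold.*

*(a) If $\pi^A\in\Pi_{\rm lip}$, then $\delta_n^{ADV}\le\sum_{j\le n}\Lambda^{n-j}\delta_j^{BC}$.*

*(b) For every $\pi^A\in\Pi$, $\ |V(\pi^A,\pi^E)-V(\pi^E,\pi^E)|\le r_{\max}H\sum_n\delta_n^{BC}$.*

*(c) For every $\pi^A\in\Pi$,*
$$\mathcal E(\pi^A)\le\sum_n\Big[(2L_r+r_{\max})\delta_n^{ADV}+r_{\max}\min\Big\{2,\,L_P\sum_{j<n}\delta_j^{ADV}\Big\}\Big].$$

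*Proof.* Let $\gamma_n=\mathbb E\|\rho_n^A-\rho_n^E\|_1$. Then $\gamma_0=0$ and $\gamma_n\le\delta_n^{ADV}$.

(a) The triangle inequality gives
$$\delta_n^{ADV}\le(1+L_E)\gamma_n+\delta_n^{BC},\qquad \gamma_{n+1}\le\delta_n^{ADV}+L_P\gamma_n .$$
Hence both $\delta_n^{ADV}$ and $\gamma_{n+1}$ are at most $\Lambda\gamma_n+\delta_n^{BC}$. Induction gives the claim.

(b) Two agents in the expert population face the same kernel, and a Markov kernel does not increase $\|\cdot\|_1$. By induction, $\mathbb E\|\mu_n^{E,A}-\mu_n^E\|_1\le\sum_{j\le n}\delta_j^{BC}$. Multiply by $r_{\max}$ and sum over $n$.

(c) Fix $\pi'\in\Pi$. Consider an agent in the *expert* population who draws actions from $\pi'_n(\cdot|X_n,\rho_n^A)$. This control is nonanticipative, because $\rho_n^A$ is a function of $\varepsilon_1^0,\dots,\varepsilon_n^0$.

The pair $(X_n,\rho_n^E)$ is a controlled Markov chain with i.i.d. noise and finitely many actions. Backward induction gives a policy in $\Pi$ that is optimal among all nonanticipative controls. Since $\pi^E$ is an equilibrium, our agent earns at most $V(\pi^E,\pi^E)$.

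Given the noise, this agent uses the same action rule as a $\pi'$-agent in the population $\pi^A$. Only their kernels differ. Their state-action laws at time $n$ are therefore within $\min\{2,L_P\sum_{j<n}\|\rho_j^A-\rho_j^E\|_1\}$. By Jensen's inequality,
$$V(\pi',\pi^A)\le V(\pi^E,\pi^E)+\sum_n\Big[L_r\gamma_n+r_{\max}\min\Big\{2,L_P\sum_{j<n}\gamma_j\Big\}\Big].$$
We also have $V(\pi^A,\pi^A)\ge V(\pi^E,\pi^E)-\sum_n(L_r\gamma_n+r_{\max}\delta_n^{ADV})$. Subtracting proves (c). ∎

We use two classical forms of Jackson's theorem (see Timan, 1963).

**Fact A.2.**

*(a) There is a constant $C_J=C_J(d,s,B)$ with the following property. For $D\ge1$, every function on $Q$ with the regularity of Assumption 2.2 is uniformly within $C_JD^{-s}$ of a polynomial of degree at most $D$ in each variable.*

*(b) There is an absolute constant $C_0$ with the following property. For $D\ge0$, every function on $[0,1]^T$ that is $1$-Lipschitz for $\|\cdot\|_1$ is uniformly within $C_0T/(D+1)$ of a polynomial of degree at most $D$ in each variable.*

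Part (b) follows by applying the one-dimensional Jackson operator, which has norm one, to each coordinate in turn.

The next lemma is a second-moment version of Lemma 4.4 of Vinayak et al. (2019).

**Lemma A.3.** *Let $m\ge1$ and $0\le\ell\le m$, and consider the polynomial $\varphi_\ell(t)=\cos(\ell\arccos(t/2))$. If $\xi\sim{\rm Bin}(m,t)$ with $t\in[0,1]$, then $\mathbb E\,U(\varphi_\ell)^2\le e^{3\ell^2/m}$.*

*Proof.* Write $\xi=Y_1+\dots+Y_m$ with independent Bernoulli variables. Then $U(\varphi_\ell)$ is the symmetric multi-affine polynomial in $Y$ that equals $\varphi_\ell$ on the diagonal. Expanding it at $(t,\dots,t)$ gives
$$U(\varphi_\ell)=\sum_{j\le\ell}\frac{\varphi_\ell^{(j)}(t)}{j!\binom mj}\sum_{|S|=j}\prod_{i\in S}(Y_i-t).$$
The products are orthogonal, so
$$\mathbb E\,U(\varphi_\ell)^2=\sum_{j\le\ell}\Big(\frac{\varphi_\ell^{(j)}(t)}{j!}\Big)^2\frac{(t(1-t))^j}{\binom mj}.$$
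The term $j=0$ is at most $1$.

On the complex disc of radius $3/4$ about $0$, we have $|\arccos'|\le2$. Hence $|\varphi_\ell(\zeta)|\le e^{\ell R}$ whenever $|\zeta-t|\le R\le1/2$. For $1\le j\le\ell$, Cauchy's estimate with $R=j/(2\ell)$ gives
$$|\varphi_\ell^{(j)}(t)|/j!\le e^{j/2}(2\ell/j)^j .$$
Since $\binom mj\ge(m/j)^j$ and $t(1-t)\le1/4$, the $j$-th term is at most $(e\ell^2/(jm))^j\le(3\ell^2/m)^j/j!$. Summing over $j$ proves the claim. ∎

**Lemma A.4.** *Let $(u,b)$ be as in Sec. 4.2. Given $u$, let $Y\sim{\rm Ber}(u)^{\otimes M}$. Let $\tilde b$ be an independent fair sign. Then the laws of $(Y,b)$ and $(Y,\tilde b)$ are within $1/(8N)$ in total variation. In particular, they are equal if $N=\infty$.*

*Proof.* Let $q_t={\rm Ber}(t)^{\otimes M}$, and let $Q_\pm$ be the law of $Y$ given $b=\pm1$. The distance in question is $\frac14\|Q_+-Q_-\|_1$. By the integral formula for finite differences,
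$$\frac{Q_+-Q_-}2=2^{-k}\sum_{j=0}^k(-1)^j\binom kjq_{1/4+jh}=\Big(-\frac12\Big)^k\int_{[0,h]^k}(\partial_t^kq)_{1/4+t_1+\dots+t_k}\,dt_1\cdots dt_k .$$
If $k=M+1$, this vanishes, because $q_t$ has degree $M$ in $t$.

Otherwise $\log(4N)\le k\le M$, and
$$\partial_t^kq_t(y)=k!\,q_t(y)\sum_{|S|=k}\prod_{i\in S}\frac{y_i-t}{t(1-t)} .$$
For $t\in[\frac14,\frac34]$, orthogonality and the Cauchy–Schwarz inequality give
$$\|\partial_t^kq_t\|_1\le k!\binom Mk^{1/2}(t(1-t))^{-k/2}\le(16kM/3)^{k/2}.$$
Therefore
$$\tfrac12\|Q_+-Q_-\|_1\le(h/2)^k(16kM/3)^{k/2}=12^{-k/2}\le e^{-k}\le\frac1{4N}.\qquad∎$$

**Lemma A.5.** *For $\lambda>1$ and $z\in[0,1]$,*
$$F_\lambda^j(z)\ge\tfrac12\min\{1,\lambda^jz\},\qquad Z_\lambda(z)\ge\Psi_\lambda(z)/(8\lambda^3).$$

*Proof.* Assume $z>0$. From $e^{-x}\le1/(1+x)$ we get $F_\lambda(z)\ge\lambda z/(1+(\lambda-1)z)$. Equivalently, $1/F_\lambda(z)-1\le(1/z-1)/\lambda$. Iterating gives $1/F_\lambda^j(z)\le1+1/(\lambda^jz)$, which proves the first claim. For the second, each of the last three terms of $\Psi_\lambda(z)$ is at most $\lambda^3$ times the term of index $H-4$. ∎

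We will also use $\Psi_\lambda(ct)\ge c\Psi_\lambda(t)$ for $c\le1$. The last lemma is Le Cam's two-point argument.

**Lemma A.6.** *Suppose that two episode laws, indexed by $\sigma=\pm1$, are each within $1/(4N)$ of a common law in total variation. Let $\mathcal L_\pm\ge0$ satisfy $\mathcal L_+(\pi)+\mathcal L_-(\pi)\ge\Gamma$ for every policy $\pi$. Then every observer has $\max_\sigma\mathbf E_\sigma\mathcal L_\sigma(\pi^A)\ge\Gamma/4$.*

*Proof.* For finite $N$, the two laws of the data are within $1/2$ in total variation. For $N=\infty$, the observer's inputs coincide. In both cases, the two laws of $\pi^A$ have a common part of mass at least $1/2$. Integrating $\mathcal L_++\mathcal L_-$ over this part gives $\mathbf E_+\mathcal L_++\mathbf E_-\mathcal L_-\ge\Gamma/2$. ∎

### A.2 Proofs of the Theorems

The Lipschitz checks below use two facts. For a set $S$ of states, $|\rho(S)-\rho'(S)|\le\frac12\|\rho-\rho'\|_1$. Also, $\|{\rm Ber}(p)-{\rm Ber}(p')\|_1=2|p-p'|$.

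**Proof of Theorem 3.1**

Use the instances of Sec. 4.3.

*Regularity.* The kernel is $L_P$-Lipschitz. By (1) and the choice of $B$, the experts have the regularity of Assumption 2.2. The part of $r^\sigma$ that depends on $\rho$ is a skew-symmetric linear map, and $r^0$ does not depend on $\rho$. Hence the monotonicity sum is zero for all three rewards.

*Equilibrium.* In the population $\pi^\sigma$, the states $\mathsf G_\pm$ are empty. An agent who plays $0$ at $\mathsf o$ therefore earns zero, whatever it does later. An agent who plays $1$ earns $-(H-1)$ under $r^0$. Under $r^\sigma$, by (2), it earns
$$\bar Z/2-\mathbb E[\sigma b\,\mathbf 1_{\{\sigma b=1\}}]\,\bar Z=0 .$$
The action at $\mathsf o$ is chosen before $b$ is drawn. So $\pi^\sigma$ is an equilibrium for both $r^\sigma$ and $r^0$.

*Indistinguishability.* Let $Y$ record the states of the $M$ agents at time $1$. By (2), all later mean fields, and all action and transition probabilities from time $1$ on, depend on $(\sigma,J)$ only through $\sigma b$. An episode is thus generated from $(Y,\sigma b)$ by a rule that does not involve $\sigma$. This remains true if the episode includes $(\rho_n)_{n\ne1}$. The law of $(Y,\sigma\tilde b)$ does not depend on $\sigma$. By Lemma A.4, both episode laws are within $1/(8N)$ of a common law.

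*No policy suits all instances.* Let $\pi$ be any policy, and let $q$ be its probability of playing $1$ at time $0$. Set $W=\mathbb E[b\sum_n\rho_n^\pi(\mathsf I)]$.

Under $r^\sigma$, the skew-symmetric terms cancel in the population's average reward, so $V(\pi,\pi)=q\bar Z/2$. The constant policy that plays $1$ earns $\bar Z/2-\sigma W$. Under $r^0$, the constant policy that plays $0$ gains $q(H-1)$. Indexing exploitability by the reward, we obtain
$$\mathcal E^{+}_{\rm lip}(\pi)+\mathcal E^{-}_{\rm lip}(\pi)\ge(1-q)\bar Z,\qquad \mathcal E^0_{\rm lip}(\pi)\ge q\bar Z .$$

Apply Lemma A.6 with $\mathcal L_\sigma=\mathcal E_{\rm lip}^\sigma+\mathcal E_{\rm lip}^0$ and $\Gamma=\bar Z$. The data do not depend on the reward, so one of the four instances has expected exploitability at least $\bar Z/8$. By Lemma A.5 and (1), $\bar Z\ge Z_\Lambda(\eta)\ge c\Psi_\Lambda(K^{-s})$. ∎

**Proof of Theorem 3.2**

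We first show that
$$\mathbf E\,\delta_n^{BC}\le CK^{-s}\quad\text{for every }n.\tag{6}$$
Since $M\le d(m+1)$, we have $D+1\ge cK$. If $D=0$, then $K\le C$ and (6) is trivial. Assume $D\ge1$ and fix $(n,x)$. Write $f^*=\pi_n^E(x,\cdot)$, and define the seminorm
$$\|f\|_x^2=\mathbb E\Big[\rho_n^E(x)\sum_af_a(\rho_n^E)^2\Big].$$
Because $2D\le m$, the loss $\hat R(p)$ is well defined. Its mean is
$$R(p)=\|p-f^*\|_x^2-\|f^*\|_x^2 .$$

Suppose $N<\infty$. Expand $p_a$ and $p_a^2$ in the Chebyshev basis $\Phi_\ell(\rho)=\prod_y\varphi_{\ell_y}(\rho(y))$, where $\ell\in\{0,\dots,2D\}^d$. Each coefficient is at most $2^d$ times the supremum norm on $Q$. It is therefore at most $C$, uniformly over $\mathcal F$.

By Lemma A.3 and the conditional independence of the groups,
$$\mathbb E\,U(\Phi_\ell)^2\le e^{12dD^2/m}\le N^{1/2}.$$
So the average over episodes of an indicator times $U(\Phi_\ell)$ has standard deviation at most $N^{-1/4}$. Summing over the basis,
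$$\mathbf E\sup_{\mathcal F}|\hat R-R|\le CD^dN^{-1/4}\le CD^{-2s},$$
where the last step uses $D^{d+2s}\le M^{d+2s}\le N^{1/4}$. If $N=\infty$, the supremum is zero.

By Fact A.2(a), there is $p^*$ with $(f^*,p^*)\in\mathcal F$. Since $\hat p$ minimizes $\hat R$,
$$\|\hat p-f^*\|_x^2\le\|p^*-f^*\|_x^2+2\sup_{\mathcal F}|\hat R-R| .$$
Both $\|p^*-f^*\|_x$ and $\|\hat f-\hat p\|_x$ are at most $CD^{-s}$. Hence $\mathbf E\|\hat f-f^*\|_x^2\le CD^{-2s}$. Summing over $x$ and applying the Cauchy–Schwarz inequality gives (6).

The performance bound now follows from Lemma A.1(b). Since $\Lambda>1$, Lemma A.1(a) gives
$$\mathbf E\,\delta_n^{ADV}\le C\min\{1,\Lambda^nK^{-s}\},\qquad \mathbf E\sum_{j<n}\delta_j^{ADV}\le C\Lambda^nK^{-s}.\tag{7}$$
Lemma A.1(c) and Jensen's inequality then give $\mathbf E\,\mathcal E(\pi^A)\le C\Psi_\Lambda(K^{-s})$. ∎

**Proof of Corollary 3.3**

The upper bounds are (6), (7) and Theorem 3.2. For the lower bounds, pad the first environment with unreachable states and copies of action $0$. Theorem 3.1 gives the last row.

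The two experts have the same $\rho_1$, and their action laws at time $1$ are at distance $2\eta$. By (2), their mean fields at time $H-1$ are at distance $2F_\Lambda^{H-3}(\eta)$. By the triangle inequality, Lemma A.6 applies to $\delta_1^{BC}$ with $\Gamma=2\eta$, and to $\delta_{H-1}^{ADV}$ with $\Gamma=2F_\Lambda^{H-3}(\eta)$. Conclude with (1) and Lemma A.5. ∎

**Proof of Theorem 3.4**

*Coupling the two populations.* For a population policy, let $P_n=P(\cdot|\cdot,\cdot,\rho_n,\varepsilon_{n+1}^0)$ be the realized kernel. Set $\tau_n(x,a,x')=\mu_n(x,a)P_n(x'|x,a)$ for $n\le H-2$, and $\tau_{H-1}=\mu_{H-1}$. Then $\tau=(\tau_n)_n$ is a random point of $[0,1]^T$, with $T\le Hd^2|\mathcal A|$.

Each coordinate of $\tau$ is the conditional probability of an event concerning one agent. Using a different agent for each factor, the episode law determines every moment of $\tau$ of total degree at most $M$. These moments therefore agree for $\tau^E$ and $\tau^A$.

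Apply Fact A.2(b) with $D=\lfloor M/T\rfloor$. Every $1$-Lipschitz function then has expectations within $2C_0T^2/M$ under the two laws. By Kantorovich–Rubinstein duality and the gluing lemma, we can couple a noise trajectory for $\pi^E$ with one for $\pi^A$ so that
$$\mathbb E\sum_n\omega_n\le CH^2/M,\qquad\text{where }\omega_n=\|\tau_n^E-\tau_n^A\|_1 .$$
The coupling need not be adapted, since we only compare pathwise recursions.

*Comparing values.* Taking marginals gives $\|\rho_n^E-\rho_n^A\|_1\le\|\mu_n^E-\mu_n^A\|_1\le\omega_n$. By the triangle inequality,
$$\sum_{x,a}\mu_n^E(x,a)\,\|P_n^E(\cdot|x,a)-P_n^A(\cdot|x,a)\|_1\le2\omega_n .$$
By coverage, the same sum with weights $\mu_n^{E,\pi'}$ is at most $2\kappa\omega_n$. For $\pi'\in\Pi_{\rm lip}$, the distances $e_n=\|\mu_n^{E,\pi'}-\mu_n^{A,\pi'}\|_1$ therefore satisfy
$$e_0=0,\qquad e_{n+1}\le e_n+2\kappa\omega_n+L_E\omega_{n+1}.$$
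It follows that
$$|V(\pi',\pi^A)-V(\pi',\pi^E)|\le\big(L_r+r_{\max}H(2\kappa+L_E)\big)\,\mathbb E\sum_n\omega_n .$$
We also have $|V(\pi^A,\pi^A)-V(\pi^E,\pi^E)|\le(L_r+r_{\max})\,\mathbb E\sum_n\omega_n$. Since $V(\pi',\pi^E)\le V(\pi^E,\pi^E)$ and $\kappa\ge1$, the bound follows.

Finally, known dynamics determine the episode law of every policy. The set of policies with the observed law contains $\pi^E$, and the observer may return any of its elements. ∎

**Proof of Theorem 3.5**

Use the instances of Secs. 4.4 and 4.5, and write $Z=Z_{1+L_P}$.

*Regularity and coverage.* By (1) and (3), $|t_\beta(\rho)-t_\beta(\rho')|\le\frac12\|\rho-\rho'\|_1$. The probability (5) then changes by at most $\frac34\alpha\|\rho-\rho'\|_1$. Hence all kernels are $L_P$-Lipschitz. The regularity of the experts follows from (1).

Actions affect transitions only at times $1$ and $2$. The experts play each action with probability at least $1/4$ at time $1$, and with probability $1/2$ at all other times. Given the noise, a deviation multiplies the probability of a state path by at most $4\cdot2$. The current action contributes at most a further factor $2$ (at time $1$, a total factor $4$). So the experts are $16$-covering.

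*Part (a).* By (4), the state $\mathsf I$ stays empty under $(P^\sigma,\pi^\sigma)$. All rewards then vanish, so $\pi^\sigma$ is an equilibrium.

Let $Y,Y'$ collect the bits $y,y'$ of the observed agents. An episode is generated from $(Y,Y',\sigma b)$ by a rule that does not involve $\sigma$, and $Y'$ is independent of $(Y,b)$. By Lemma A.4, the episode laws meet the condition of Lemma A.6.

Fix any policy $\pi$. Its mean field $\rho_2$ is the same under both kernels. Let $\mathcal L_\sigma(\pi)$ be the sum over $\theta$ of $\mathcal E_{\rm lip}(\pi)$ in the game $(P^\sigma,r^\theta)$. The value $V(\pi,\pi)$ is odd in $\theta$. The constant policy with $2a-1=\theta$ earns $\mathbb E\,Z(\alpha t_\sigma(\rho_2))$. Thus
$$\mathcal L_\sigma\ge2\,\mathbb E\,Z(\alpha t_\sigma(\rho_2)).$$
By (3), $\max\{t_+,t_-\}\ge\eta/2$, so $\mathcal L_++\mathcal L_-\ge2Z(\alpha\eta/2)$. Lemmas A.6 and A.5, together with (1), prove (a).

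*Part (b).* The total reward of an agent with wager $w$ is
$$\theta w\,\mathbf 1_{\{i=\sigma\}}\big(Z(z)-\tfrac12Z(\alpha\eta)\big).$$
Under $\pi^\sigma$, equations (4) and (5) give
$$z=\alpha\eta\,g\ \text{ if }i=\sigma,\qquad z=\alpha\eta\,\tfrac{1+b'}2\ \text{ if }i=-\sigma .$$
The bit $g$ is independent of $(w,i)$, and $\mathbb E\,Z(\alpha\eta g)=\frac12Z(\alpha\eta)$. Every policy therefore earns zero against $\pi^\sigma$, so $\pi^\sigma$ is an equilibrium.

An episode is generated from $(Y,Y',\sigma b,i,z)$ by a rule that does not involve $\sigma$. Replace $b$ and $b'$ by independent fair signs. By Lemma A.4, applied twice, this changes the law by at most $1/(4N)$. After the replacement, for either $\sigma$, the triple $(\sigma b,i,z)$ is uniform on $\{\pm1\}^2\times\{0,\alpha\eta\}$ and independent of $(Y,Y')$. So the episode laws meet the condition of Lemma A.6.

Now fix any policy $\pi$ and write $t_\sigma=t_\sigma(\rho_2)$. Agents keep their bits up to time $2$, so $\chi(u'(\rho_2))=b'$. A policy in $\Pi$ can therefore wager $w=\theta b'$. On the event $\{i=\sigma\}$, the value of $z$ is:

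| | $g=1$ | $g=0$ |
|---|---|---|
| $b'=+1$ | $\alpha\eta$ | $\alpha t_\sigma$ |
| $b'=-1$ | $\alpha(\eta-t_\sigma)$ | $0$ |

The pair $(i,g)$ is independent of $(b',t_\sigma)$, and $\mathbb E\,b'=0$. So this deviation earns
$$\tfrac18\Big(Z(\alpha\eta)+\mathbb E[Z(\alpha t_\sigma)\mid b'=1]-\mathbb E[Z(\alpha(\eta-t_\sigma))\mid b'=-1]\Big)\ \ge\ \tfrac18\,\mathbb E[Z(\alpha t_\sigma)\mid b'=1],$$
because $Z$ is increasing.

Let $\mathcal L_\sigma(\pi)$ be the sum over $\theta$ of $\mathcal E(\pi)$ under $r^{\sigma,\theta}$. Again $V(\pi,\pi)$ is odd in $\theta$. With (3), we obtain $\mathcal L_++\mathcal L_-\ge\frac14Z(\alpha\eta/2)$. Lemmas A.6 and A.5, together with (1), prove (b). ∎
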